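\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pro}{\mathrm{Pr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\qbar}{\bar q}
\newcommand{\thetabar}{\bar\theta}

\title{Convergence of Coupled Belief--Strategy Learning Dynamics:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Wu, Amin and Ozdaglar for players who adjust their strategies while a platform learns a payoff parameter by Bayes's rule. The theorem asserts convergence to a fixed point, an exact decay rate for the beliefs in wrong parameters, and the exclusion of certain parameters in finite time. We show by example that each of the three assertions is false under the stated hypotheses. We then give a short proof of a corrected theorem. One supermartingale inequality gives consistency and decay of beliefs with no new hypothesis. A first-exit argument gives convergence of strategies when the fixed-belief dynamics has no cycle of equilibria, a condition weaker than the uniformity on which the original proof relies. The exact rate, measured at the belief updates, and finite-time exclusion hold under locally uniform forms of the original conditions.
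\end{abstract}

\section{Introduction}

When players learn about a game by playing it, their strategies determine the data they see, and the data determine their next strategies. \citet{WAO} model this feedback with a platform that publishes a Bayesian belief about an unknown parameter, and players who respond through a general update rule. Their main result (Theorem 1 there) says that if the rule converges for every fixed belief, then the coupled process converges almost surely. In the limit, play is an equilibrium for the belief, and the belief predicts the resulting payoffs correctly. The result also specifies how fast wrong parameters are discarded.\footnote{Statements and numbering refer to the arXiv version of \citet{WAO}. We have not compared it with the journal text.}

The only proofs we know of are theirs and its precursor in \citet{WAO21}. Both compare the strategies with a family of auxiliary sequences, and then derive consistency of the belief from convergence of the strategies and a law of large numbers. Our aim is a simpler proof. However, \emph{the theorem is false as stated, so we prove a corrected statement}. We keep the original model and indicate, for each conclusion, whether it needs an additional condition.

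Our methods come from two established literatures. Fractional powers of likelihood ratios go back to \citet{Kakutani} and \citet{Chernoff}. \citet{Walker} uses square roots and martingales to prove posterior consistency, and \citet{FII} use powers of belief ratios as supermartingales when data are endogenous. In dynamical systems, the absence of cycles is a standard condition for passing convergence from a limiting system to an asymptotically autonomous one (\citet{Thieme}, \citet{HSZ}; see also \citet{MST}). Our first-exit argument is the one behind the Butler--McGehee lemma of that literature, written for set-valued maps. What we contribute is the counterexamples, the corrected statement, and a self-contained proof assembled from these ideas.

\medskip
\noindent\textbf{Convergence.} We treat beliefs and strategies separately (Theorem \ref{thm}). A single inequality, valid however the strategies are chosen, gives consistency, exponential decay and finite-time exclusion. Consistency therefore needs neither convergence of strategies, nor a law of large numbers, nor a case distinction on absolute continuity. For the strategies, we take a limit of time shifts of the actual sequence. This replaces the auxiliary sequences, the induction that tracks them, and the separate argument for multiple equilibria. A law of large numbers enters only to show that the decay rate is exact.

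\medskip
\noindent\textbf{Need for the corrections.} Example 1 is a game with strictly concave payoffs, Gaussian noise and a unique equilibrium for each belief. Best response dynamics converges for every fixed belief, yet with probability 1 it fails to converge when beliefs are updated. Examples 2 and 3 refute the other two assertions. Proposition \ref{prop:acyclic} gives simple tests for our no-cycle condition, and Proposition \ref{prop:sharp} describes a sense in which none of our conditions can be weakened.

\medskip
Section \ref{sec:model} recalls the model, and Section \ref{sec:main} contains the results and examples. Section \ref{sec:proof} is the entire proof of the theorem. Section \ref{sec:ext} treats time averages. The propositions, which that proof does not use, are proved in Appendix \ref{apx}.

\section{Model of the Coupled Learning Dynamics}\label{sec:model}

Finitely many players choose a profile $q$ in $Q=\prod_i Q_i$, where each $Q_i$ is a compact convex subset of a Euclidean space. A finite set $S$ of parameters contains the true parameter $s^*$. Under $s$, the payoff vector $y$ has a density $\phi^s(y|q)$, and player $i$ has mean payoff $u_i^s(q)$. Both are continuous in $q$. For a belief $\theta\in\Delta(S)$, write $[\theta]$ for its support and $\EQ(\theta)$ for the set of Nash equilibria of the game with payoffs $\sum_s\theta(s)u_i^s$.

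The initial state $(\theta^1,q^1)$ is arbitrary subject to $[\theta^1]=S$. Let $\mathcal F_k$ be the history up to and including the choice of $q^k$. Given $\mathcal F_k$, the stage payoff $y^k$ has density $\phi^{s^*}(\cdot|q^k)$.

\medskip
\noindent\textbf{Belief update.} Bayes's rule is applied at possibly random stages $1=k_1<k_2<\cdots$. If $\tau(k)$ denotes the last such stage not exceeding $k$, then $\tau(k)\to\infty$ and
\begin{equation}\label{eq:belief}
\theta^k(s)\ \propto\ \theta^1(s)\prod_{j<\tau(k)}\phi^s(y^j|q^j).\tag{$\theta$-update}
\end{equation}

\noindent\textbf{Strategy update.} A correspondence $F=\prod_iF_i:\Delta(S)\times Q\rightrightarrows Q$ governs play:
\begin{equation}
q^{k+1}\in F(\theta^{k+1},q^k).\tag{$q$-update}
\end{equation}
A \emph{static path} for $\theta$ is a sequence $(x^j)_{j\ge0}$ in $Q$ with $x^{j+1}\in F(\theta,x^j)$ for all $j$. It is \emph{two-sided} if it is instead indexed by $j\in\mathbb Z$. The hypotheses of \citet{WAO} are as follows.\footnote{We make explicit that $F$ has nonempty closed values, that hemicontinuity is joint in $(\theta,q)$, and that Assumption \ref{as2} concerns every selection from $F$. In our counterexamples $F$ is a continuous function, so they do not depend on these conventions.}

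\begin{assumption}\label{as1}
$F$ is upper hemicontinuous with nonempty closed values. In particular, its graph is closed.
\end{assumption}
\begin{assumption}\label{as2}
For every $\theta$, every static path converges to a point of $\EQ(\theta)$.
\end{assumption}
\begin{assumption}\label{as3}
For every $\theta$, either $\EQ(\theta)$ is a single point, or its points are separated by a fixed positive distance and $F$ is single-valued near $(\theta,e)$ for each $e\in\EQ(\theta)$.
\end{assumption}

Since $Q$ is compact, Assumption \ref{as3} makes $\EQ(\theta)$ finite. The proof of Theorem \ref{thm} uses nothing else from it.

\section{Main Results}\label{sec:main}

\subsection{Convergence}

Let $\pro_q$ and $\E_q$ refer to one draw $y$ from $\phi^{s^*}(\cdot|q)$. The likelihood ratio and the Kullback--Leibler divergence are
\[
r^s=r^s(y,q)=\frac{\phi^s(y|q)}{\phi^{s^*}(y|q)},\qquad D^s(q)=\E_q[-\log r^s]\in[0,\infty],
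\]
with $r^s=1$ where the denominator vanishes. Note that $\E_q[r^s]\le1$.

\begin{definition}[Fixed point]
Let $S^*(q)$ be the set of $s$ with $D^s(q)=0$, that is, with $\phi^s(\cdot|q)=\phi^{s^*}(\cdot|q)$ almost everywhere. A state $(\thetabar,\qbar)$ is a fixed point if $[\thetabar]\subseteq S^*(\qbar)$ and $\qbar\in\EQ(\thetabar)$.
\end{definition}

The original theorem claims that, under Assumptions \ref{as1}--\ref{as3}, with probability 1:
\begin{itemize}
\item[(C1)] $(\theta^k,q^k)$ converges to a fixed point $(\thetabar,\qbar)$;
\item[(C2)] if $s\notin S^*(\qbar)$ and $\phi^{s^*}(\cdot|\qbar)\ll\phi^s(\cdot|\qbar)$, then $\frac1k\log\theta^k(s)\to-D^s(\qbar)$;
\item[(C3)] if this absolute continuity fails, then $\theta^k(s)=0$ for all large $k$.
\end{itemize}
To repair (C1), we need a property of the static dynamics.

\begin{definition}[Acyclic belief]
For $e,e'\in\EQ(\theta)$, draw an arrow $e\leadsto e'$ if some two-sided static path for $\theta$ satisfies
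\[
e\in\overline{\{x^j:j<0\}},\qquad x^0\ne e,\qquad \lim_{j\to+\infty}x^j=e'.
\]
The belief $\theta$ is acyclic if the arrows form no directed cycle. A loop $e\leadsto e$ counts as a cycle.
\end{definition}

To repair (C2) and (C3), we ask, respectively, that some neighborhood $N$ of $\qbar$ in $Q$ satisfy
\begin{gather}
\int_0^\infty\sup_{q\in N}\pro_q\big(|\log r^s|>v\big)\,dv<\infty,\tag{T}\label{T}\\
\inf_{q\in N}\pro_q(r^s=0)>0.\tag{Z}\label{Z}
\end{gather}
With $\{\qbar\}$ in place of $N$, \eqref{T} says that $D^s(\qbar)<\infty$, and \eqref{Z} is the hypothesis of (C3). Thus both conditions add only local uniformity.

\begin{theorem}\label{thm}
Under Assumptions \ref{as1}--\ref{as3}, the following hold with probability 1.
\begin{itemize}
\item[(a)] The beliefs converge to some $\thetabar$, and $[\thetabar]\subseteq S^*(q)$ for every accumulation point $q$ of $(q^k)$.
\item[(b)] Some accumulation point $\qbar$ lies in $\EQ(\thetabar)$, so that $(\thetabar,\qbar)$ is a fixed point. If $\thetabar$ is acyclic, then $q^k\to\qbar$.
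\item[(c)] If $q^k\to\qbar$, then every $s\in S$ satisfies
\[
\limsup_{k\to\infty}\frac{\log\theta^k(s)}{\tau(k)}\le-D^s(\qbar).
\]
If also \eqref{Z} holds, then $\theta^k(s)=0$ for all large $k$.
\item[(d)] If $q^k\to\qbar$, \eqref{T} holds, and $\theta^k(s)$ is never zero, then
\[
\lim_{k\to\infty}\frac{\log\theta^k(s)}{\tau(k)}=-D^s(\qbar).
\]
\end{itemize}
\end{theorem}

When $D^s(\qbar)=\infty$, part (c) already gives the exact limit. The proviso in (d) that $\theta^k(s)$ is never zero is necessary for a finite limit, and it is automatic if absolute continuity holds at every $q$.

One may replace $\tau(k)$ by $k$, as in (C2), whenever $k_{t+1}/k_t\to1$, for instance when the gaps between updates are bounded. For $0<D^s(\qbar)<\infty$, part (d) shows that this restriction is needed: with $k_t=2^{t-1}$, the quantity in (C2) oscillates between $-D^s(\qbar)$ and $-D^s(\qbar)/2$.

\subsection{Scope of the Additional Conditions}

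By Markov's inequality, \eqref{T} holds if $\E_q|\log r^s|^p$ is bounded near $\qbar$ for some $p>1$. This covers Gaussian noise with a fixed nonsingular covariance. Acyclicity can be checked as follows.

\begin{proposition}\label{prop:acyclic}
Under Assumptions \ref{as1}--\ref{as3}, each of the following makes $\theta$ acyclic.
\begin{itemize}
\item[(i)] $\dist(x^j,\EQ(\theta))\to0$ uniformly over all static paths $(x^j)_{j\geq 0}$.
\item[(ii)] Every $e\in\EQ(\theta)$ is Lyapunov stable: for each $\epsilon>0$, static paths that start close enough to $e$ stay within $\epsilon$ of $e$.
\item[(iii)] Some continuous $V:Q\to\mathbb R$ has $V(x')>V(x)$ whenever $x'\in F(\theta,x)\setminus\{x\}$.
\end{itemize}
\end{proposition}

The proof of Lemma 3 in \citet{WAO} uses (i), inferring it from compactness of $Q$. Example 1 shows that this inference is invalid. By Proposition \ref{prop:acyclic}, Theorem \ref{thm} gives (C1) in every case where the uniformity does hold. Condition (ii) covers contractions. Condition (iii) covers rules that strictly improve a potential, and it allows unstable equilibria.

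The next result shows that our conditions cannot be weakened if they are to work for all vanishing perturbations. It does not say that they are necessary in each individual game.

\begin{proposition}\label{prop:sharp}
If $\theta$ is not acyclic, some nonconvergent sequence in $Q$ satisfies $\dist(q^{k+1},F(\theta,q^k))\to0$. Further, fix $s$ and $\qbar$, and let beliefs be updated in every stage.
\begin{itemize}
\item[(i)] If no neighborhood satisfies \eqref{Z}, then along some deterministic sequence $q^k\to\qbar$, with positive probability $\theta^k(s)$ is never zero.
\item[(ii)] If no neighborhood satisfies \eqref{T}, then along some deterministic sequence $q^k\to\qbar$, with probability 1, $\frac1k\log\theta^k(s)$ has no finite limit.
\end{itemize}
\end{proposition}

\subsection{Examples}

All three examples satisfy Assumptions \ref{as1}--\ref{as3}, with beliefs updated in every stage.

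\medskip
\noindent\textbf{Example 1. (Failure of (C1))} We build on the familiar fact that a fixed point of a circle map can attract every orbit without being stable (see \citet[\S5A]{Milnor}). Let $\mathbb D\subset\mathbb C$ be the closed unit disk. Each $z\in\mathbb D\setminus\{1\}$ lies on exactly one chord issuing from $1$. Thus $z=1-\rho+\rho\,\ee^{\ii\alpha}$ for unique $\rho\in(0,1]$ and $\alpha\in(0,2\pi)$, which depend continuously on $z$. Define $f:\mathbb D\to\mathbb D$ by
\[
f(z)=1-\rho+\rho\,\ee^{\ii\min\{2\alpha,2\pi\}},\qquad f(1)=1.
\]
Since $|f(z)-1|\le2|z-1|$, the map is continuous at $1$ as well. Every orbit reaches $1$ in finitely many steps, because $\alpha$ doubles until it is capped at $2\pi$. Every orbit of the rotated map $f_p(z)=\ee^{\ii p}f(\ee^{-\ii p}z)$ therefore reaches $\ee^{\ii p}$ and stays there.

Take three players with $Q_1=Q_2=\mathbb D$ and $Q_3=[0,1]$. Let $S=\{0,1\}$ and $s^*=0$, and add independent standard normal noise to the mean payoffs
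\[
u_1^s=-|q_1-f_{q_3}(q_2)|^2,\qquad u_2^s=-|q_2-f_{q_3}(q_1)|^2,\qquad u_3^s=-q_3^2+2sq_3+s.
\]
Each payoff is strictly concave in the player's own strategy. Simultaneous best response is the continuous map
\[
F(\theta,q)=\big(f_{q_3}(q_2),\ f_{q_3}(q_1),\ \theta(1)\big).
\]
For a fixed belief with $\theta(1)=p$, every static path reaches $(\ee^{\ii p},\ee^{\ii p},p)$ and stays there. The equilibria are the fixed points of $F(\theta,\cdot)$, so this is the only one. Hence Assumptions \ref{as1}--\ref{as3} hold.

Start from $\theta^1=(\frac12,\frac12)$ and $q^1=(1,1,\frac12)$. Then $q^k=(z_k,z_k,p_k)$, where $p_k=\theta^k(1)$, $|z_k|=1$ and $z_{k+1}=f_{p_k}(z_k)$. Gaussian densities are positive, so $p_k>0$. Since $u_3^1-u_3^0\ge1$, we have $S^*(q)=\{0\}$ for all $q$, and Theorem \ref{thm}(a) gives $p_k\to0$ almost surely.

Suppose that $z_k$ converges on such a sample path. Its limit is fixed by $f$, so $z_k=\ee^{\ii\beta_k}$ with $\beta_k\to0$. We have $f(\ee^{\ii\beta})=\ee^{2\ii\max\{\beta,0\}}$ for $|\beta|\le\pi$. Hence, for all large $k$,
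\[
\beta_{k+1}=p_k+2\max\{\beta_k-p_k,0\}\ \ge\ \max\{\beta_k,p_k\}.
\]
So $\beta_k$ is eventually positive and nondecreasing, which contradicts $\beta_k\to0$. \emph{With probability 1, the strategies do not converge.}

Here the limiting belief has a loop, traced by the two-sided static path with $x_1^j=x_2^j=\exp(\ii\pi\min\{2^j,2\})$ and $x_3^j=0$.

\medskip
\noindent\textbf{Example 2. (Failure of (C2))} One player chooses $q\in[0,1]$ and receives $y=-q+\varepsilon$, where $\varepsilon$ has mean zero. Let $S=\{s^*,s\}$, $F(\theta,q)=q/(1+q)$ and $q^1=1$. Static paths converge uniformly to the unique equilibrium $\qbar=0$, and $q^k=1/k$. With $\gamma$ the standard normal density, let $\varepsilon$ have density
\[
(1-q)\gamma(x)+q^2\gamma(qx)\ \text{ under }s^*,\qquad \tfrac12\gamma(x/2)\ \text{ under }s.
\]
Both densities are positive and continuous in $(x,q)$, and $0<D^s(0)<\infty$.

The events $\{k\le\varepsilon^k\le2k\}$ are independent and have probability at least $\frac1k\int_1^2\gamma$, so almost surely infinitely many occur. On the $k$th event,
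\[
r^s(y^k,q^k)\le \frac{k^2\gamma(k/2)}{\gamma(2)}=k^2\ee^{2-k^2/8}.
\]
The ratio $\theta^k(s)/\theta^k(s^*)$ tends to zero by Theorem \ref{thm}(a), and stage $k$ multiplies it by $r^s(y^k,q^k)$. Therefore $\liminf_k\frac1k\log\theta^k(s)=-\infty$ almost surely.

\medskip
\noindent\textbf{Example 3. (Failure of (C3))} In Example 2, change the noise densities to
\[
\gamma(x)\ \text{ under }s^*,\qquad (1-q)\max\{1-|x|,0\}+q\gamma(x)\ \text{ under }s.
\]
Absolute continuity fails at $\qbar=0$. But $r^s(y^k,q^k)\ge q^k>0$ in every stage, so $\theta^k(s)$ is never zero.

\section{Proofs of Main Results}\label{sec:proof}

We prove Theorem \ref{thm} in three steps: parts (a) and (c) from one inequality, part (b) by compactness, and part (d) by truncation. Besides basic measure theory, we use two textbook facts (\citet[Chapters 11--12]{Williams}). A nonnegative supermartingale converges almost surely to a finite limit. And if $W_k$ is $\mathcal F_{k+1}$-measurable with $\sum_k\E[W_k^2]/k^2<\infty$, then $\frac1n\sum_{k\le n}(W_k-\E[W_k|\mathcal F_k])\to0$ almost surely (the martingale strong law).

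\subsection{Proof of convergence and decay of beliefs}

Let $R_k(s)=\prod_{j<k}r^s(y^j,q^j)$. Since $\E_q[r^s]\le1$, this is a nonnegative supermartingale, so it has a finite limit almost surely. By \eqref{eq:belief},
\begin{equation}\label{eq:ratio}
\theta^k(s)=\frac{\theta^1(s)R_{\tau(k)}(s)}{\sum_{s'}\theta^1(s')R_{\tau(k)}(s')}.
\end{equation}
As $R_k(s^*)=1$, the denominator has a finite positive limit. Hence $\theta^k$ converges to some $\thetabar$, and it remains to study $R_k(s)$. Fix $s$ and drop it from the notation. For $0\le\lambda<1$, define
\[
h_\lambda(q)=1-\E_q[r^\lambda],\qquad\text{with the convention }0^0=0.
\]

\begin{lemma}\label{lem:key}
With probability 1, for each rational $\lambda\in[0,1)$ there is a random $C_\lambda<\infty$ such that
\begin{equation}\label{eq:key}
R_k^\lambda\le C_\lambda\exp\Big(-\sum_{j<k}h_\lambda(q^j)\Big)\qquad\text{for all }k.
\end{equation}
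For $0<\lambda<1$, the function $h_\lambda$ is nonnegative and lower semicontinuous, and $h_\lambda(q)=0$ only if $s\in S^*(q)$. Finally, $h_\lambda(q)/\lambda\to D(q)$ as $\lambda\downarrow0$.
\end{lemma}

\begin{proof}
Since $(1-h)\ee^h\le1$, the process $R_k^\lambda\exp\big(\sum_{j<k}h_\lambda(q^j)\big)$ is a nonnegative supermartingale. It is thus almost surely bounded, which is \eqref{eq:key}. For $0<\lambda<1$,
\[
h_\lambda(q)=\int\Big[\lambda\phi^s+(1-\lambda)\phi^{s^*}-(\phi^s)^\lambda(\phi^{s^*})^{1-\lambda}\Big](y|q)\,dy.
\]
By the weighted AM--GM inequality, the integrand is nonnegative and vanishes only where the two densities agree. It is continuous in $q$, so Fatou's lemma gives lower semicontinuity. As $\lambda$ decreases from $1$ to $0$, the quotient $(1-r^\lambda)/\lambda$ increases from the integrable function $1-r$ to $-\log r$. Monotone convergence gives the last claim.
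\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(a) and (c)]
If $\thetabar(s)>0$, then $\lim_kR_k>0$, so \eqref{eq:key} forces $\sum_jh_{1/2}(q^j)<\infty$. By lower semicontinuity, $h_{1/2}$ vanishes at every accumulation point of $(q^k)$. This proves (a).

Now let $q^k\to\qbar$. For rational $\lambda\in(0,1)$, taking logarithms in \eqref{eq:key} and using lower semicontinuity gives
\[
\limsup_k\tfrac1k\log R_k\le-h_\lambda(\qbar)/\lambda.
\]
The right side tends to $-D(\qbar)$ as $\lambda\downarrow0$. For $\lambda=0$, the left side of \eqref{eq:key} is the indicator of $\{R_k>0\}$, and $h_0(q)=\pro_q(r=0)$. Under \eqref{Z} the right side of \eqref{eq:key} tends to zero, so $R_k=0$ eventually. Both claims of (c) now follow from \eqref{eq:ratio}.
\end{proof}

\subsection{Proof of convergence of strategies}

Fix a sample path on which $\theta^k\to\thetabar$. Static paths and equilibria now refer to $\thetabar$.

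\begin{lemma}\label{lem:shift}
Let $(z^k)$ be either the sequence $(q^k)$, with integers $b_n\to+\infty$, or a two-sided static path, with arbitrary integers $b_n$. Along a subsequence of $n$, the shifts $(z^{b_n+j})_{j}$ converge termwise to a two-sided static path.
\end{lemma}

\begin{proof}
Compactness of $Q$ and a diagonal argument give limits $x^j$ for all $j\in\mathbb Z$. Since the graph of $F$ is closed, $x^{j+1}\in F(\thetabar,x^j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(b)]
Let $L$ be the closed set of accumulation points of $(q^k)$. By Lemma \ref{lem:shift}, $L$ contains a static path. By Assumption \ref{as2}, it therefore contains an equilibrium. This is the first claim.

Let $\thetabar$ be acyclic. The finite set $L\cap\EQ(\thetabar)$ then has a point $e$ with no arrow to any point of that set. Suppose that $q^k\not\to e$. Choose a closed ball $B$ about $e$, of positive radius, that contains no other equilibrium and such that $q^k\notin B$ infinitely often. Take $a_n\to\infty$ with $q^{a_n}\to e$, and let $b_n$ be the first stage after $a_n$ with $q^{b_n}\notin B$.

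Pass to a subsequence along which $(q^{b_n+j})_j$ converges to a two-sided static path $(x^j)$, and $b_n-a_n$ either is constant or tends to infinity. The path lies in $L$, and $x^0\ne e$. We claim that $e$ belongs to $P=\overline{\{x^j:j<0\}}$.
\begin{itemize}
\item If $b_n-a_n$ is a constant $m$, then $x^{-m}=e$.
\item If $b_n-a_n\to\infty$, then $P\subseteq B$ by the choice of $b_n$. Lemma \ref{lem:shift}, applied to the shifts $(x^{j-n})_j$, gives a static path in $P$. Its limit is an equilibrium in $P\subseteq B$, and so equals $e$.
\end{itemize}
Thus $e\leadsto\lim_{j\to+\infty}x^j$, a point of $L\cap\EQ(\thetabar)$. This contradicts the choice of $e$.
\end{proof}

\subsection{Proof of the exact rate}

\begin{proof}[Proof of Theorem \ref{thm}(d)]
We use Kolmogorov's truncation. Condition \eqref{T} passes to subsets, so it suffices to treat one set $N$ that satisfies it, taken from a countable base of $Q$, on the event $q^k\to\qbar\in N$. Let $T(v)$ be the integrand in \eqref{T}, and let $[a]_k$ be the point of $[-k,k]$ nearest to $a$, with $[-\infty]_k=-k$. Put
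\[
\ell_k=\log r(y^k,q^k),\qquad W_k=\mathbf 1\{q^k\in N\}\,[\ell_k]_k,\qquad g_k(q)=\E_q\big[[\log r]_k\big].
\]
Each $g_k$ is continuous, by Scheff\'e's lemma and bounded convergence. On $N$ we have $|g_k+D|\le\int_k^\infty T$, so $g_k\to-D$ uniformly there. On our event, it follows that
\[
\E[W_k|\mathcal F_k]=\mathbf 1\{q^k\in N\}\,g_k(q^k)\to-D(\qbar).
\]
Since $\sum_{k\ge v}k^{-2}\le2/v$,
\[
\sum_k\frac{\E[W_k^2]}{k^2}\le\sum_k\frac1{k^2}\int_0^k2v\,T(v)\,dv\le4\int_0^\infty T<\infty.
\]
The martingale strong law gives $\frac1n\sum_{k\le n}W_k\to-D(\qbar)$. Finally, $\sum_k\pro(q^k\in N,\,|\ell_k|>k)\le\sum_kT(k)<\infty$, so by the Borel--Cantelli lemma $W_k=\ell_k$ for all large $k$. If $\theta^k(s)$ is never zero, the finitely many other $\ell_k$ are finite. Hence $\frac1k\log R_k\to-D(\qbar)$, and \eqref{eq:ratio} gives (d).
\end{proof}

\section{Extensions}\label{sec:ext}

\noindent\textbf{(1) General strategy updates.} The proofs of (a), (c) and (d) never use $F$. These parts hold for any nonanticipating choice of strategies, including rules with varying step sizes or internal scores.

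\medskip
\noindent\textbf{(2) Convergence in time average.} Even when there are cycles, the stages spent away from equilibrium have density zero. The next statement is a discrete-time relative of the ergodic results of \citet{FR}.

\begin{proposition}\label{prop:avg}
Under Assumptions \ref{as1} and \ref{as2} alone, $\frac1n\sum_{k\le n}\dist(q^k,\EQ(\thetabar))\to0$ with probability 1.
\end{proposition}

In particular, when equilibria are unique, (C1) holds under the original hypotheses if convergence of the strategies is understood in this averaged sense.

\section{Concluding Remarks}

Convergence and consistency of beliefs require nothing of the players' update rule. Convergence of strategies requires more than convergence under each fixed belief, because a vanishing change in the belief can start a new trip around a cycle of equilibria.

The same issue affects the global stability criterion in Proposition 1 of \citet{WAO}. In Example 1 the only fixed point has complete information, yet it is not globally stable. Theorem \ref{thm}(b) restores the sufficiency of that criterion whenever the complete information belief is acyclic.

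\appendix
\section{Supplementary Proofs}\label{apx}

\begin{proof}[Proof of Proposition \ref{prop:acyclic}]
(i) Each term of a two-sided static path is reached after arbitrarily many steps, so it lies in the finite set $\EQ(\theta)$. If this set is a point, the path is constant. Otherwise $F(\theta,\cdot)$ is single-valued on it. Some value recurs at arbitrarily negative times, so the path is periodic, and by Assumption \ref{as2} it is constant. Hence there are no arrows.

(ii) If the past of a path comes arbitrarily close to a stable equilibrium $e$, then $x^0=e$. Again there are no arrows.

(iii) Let $(x^j)$ witness $e\leadsto e'$. The values $V(x^j)$ are nondecreasing. There is $j<0$ with $x^j\ne x^0$ and $V(e)\le V(x^j)$. Indeed, if the past contains $e$, take $x^j=e$. If it does not, then $V(e)=\inf_jV(x^j)$, and any $j<0$ with $x^j\neq x^0$ will do. Thus $V(e)\le V(x^j)<V(x^0)\le V(e')$. Since $V$ increases strictly along arrows, there is no cycle.
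\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Fix a cycle and a witnessing path for each of its arrows. Go around the cycle repeatedly. On lap $n$, traverse an arrow $e\leadsto e'$ by a segment $x^{-a},\dots,x^0,\dots,x^b$ of its path with $\|x^{-a}-e\|<1/n$ and $\|x^{b+1}-e'\|<1/n$. The error at the junction with the next segment is at most $2/n$. The resulting sequence accumulates at both $e$ and $x^0\ne e$.

(i) Choose $q^k\to\qbar$ with $\pro_{q^k}(r^s=0)<3^{-k}$. With probability at least $1/2$, no likelihood ratio vanishes.

(ii) Let $T_m$ be the integrand in \eqref{T} for the ball of radius $1/m$ about $\qbar$. Then $\sum_kT_m(k)=\infty$ for every $m$. Split the stages into consecutive finite blocks so that $T_m(k)$ sums to at least $1$ over the $m$th block. For $k$ in that block, choose $q^k$ in the ball with $\pro_{q^k}(|\log r^s|>k)\ge T_m(k)/2$. The payoffs are independent, so the second Borel--Cantelli lemma gives $|\log r^s(y^k,q^k)|>k$ infinitely often. This rules out a finite limit of $\frac1k\log R_k(s)$, and \eqref{eq:ratio} finishes the proof.
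\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:avg}]
Fix a sample path with $\theta^k\to\thetabar$, let $d=\dist(\cdot,\EQ(\thetabar))$, and let $\epsilon>0$. We claim that, for some $M$, every stage $k\ge M$ begins a block of at most $M$ stages over which the average of $d$ is less than $\epsilon$.

Otherwise there are $b_n\ge n$ with $\sum_{j=0}^{m-1}d(q^{b_n+j})\ge\epsilon m$ for all $m\le n$. Lemma \ref{lem:shift} then gives a static path with $\sum_{j=0}^{m-1}d(x^j)\ge\epsilon m$ for all $m$, contrary to Assumption \ref{as2}.

Now cover the stages from $M$ onward by consecutive blocks of this kind. Since $d$ is bounded, $\limsup_n\frac1n\sum_{k\le n}d(q^k)\le\epsilon$.
\end{proof}

\end{document}
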